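# Rank Parity: Attaining Tier Balancing under Unknown Monotone Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions change the latent qualifications on which later decisions are based. *Tier Balancing* (Tang et al., 2023) asks that such a latent "tier" become independent of the protected feature, and its proposers left open how to enforce it. We show that a simple rule does so in the long run: treat people of equal within-group rank alike, for instance by approving the same top fraction of every group. Suppose the groups share dynamics in which neither a higher tier nor a better decision lowers the next tier. Let $L$ be the time these dynamics need to forget an initial condition when decisions are fixed in advance. We prove that after $K$ steps the Kolmogorov distance between the groups' tier distributions is at most $3\sqrt{L/K}$. The dynamics may be unknown, nonlinear and time-varying, the quotas arbitrary, and the feedback from decisions arbitrarily strong. The rate is optimal, and no uniform guarantee exists when $L$ is infinite. For policies that select by tier within groups, the long-run tier gap is at most the long-run gap in approval rates, so the latent goal can be audited from decisions alone.

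## 1 Introduction

A policy that rewards high qualification also produces it. This feedback can preserve an inherited difference between groups forever, even when all individuals respond to decisions in the same way. A central question in long-term fairness is which constraints on current decisions remove such differences.

Static notions such as *Demographic Parity*, *Equalized Odds* (Hardt et al., 2016) and *Counterfactual Fairness* (Kusner et al., 2017) constrain a single round. Their dynamic effects have been analyzed over one step (Liu et al., 2018), for binary qualifications (Mouzannar et al., 2019; Zhang et al., 2020), within a one-parameter family of distributions (Williams & Kolter, 2019), and for finite chains with large transition probabilities (Montaseri & Gohari, 2024). The conclusions vary with the model.

Tang et al. (2023) formulated the goal on the latent causal factor itself. For a multiplicative update rule, they showed that one step generally cannot balance the tier, that the perfect predictor moves away from balance, and that a counterfactually fair predictor can sometimes move closer. They left open the design of policies that reach the goal.

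We give such policies for all monotone dynamics with a finite forgetting time. Our contributions are the following:

- We prove that *Rank Parity* never widens the gap between tier distributions and reduces it to $3\sqrt{L/K}$ in $K$ steps. The guarantee tolerates unequal approval rates and ranking errors.
- We prove that the forgetting condition is necessary and that the rate is optimal up to a constant factor.
- For policies that select by tier within groups, we bound the long-run tier gap by the long-run approval gap. When approval has a uniformly positive effect, asymptotic Tier Balancing is *equivalent* to asymptotic Demographic Parity.

Appendix A compares these results with earlier work, and Appendix C contains the proofs.

## 2 Problem Setup

Section 2.1 describes the dynamics and the fairness goal. Section 2.2 defines the class of policies.

### 2.1 Causal Modeling of Monotone Dynamics

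The protected feature $A$ takes finitely many values and does not change. At time $t=0,1,\dots$ an individual has a latent tier $H_t\in\mathcal H$, where $\mathcal H\subseteq\mathbb R$ is an interval or a finite set. The individual receives a decision $D_t\in\{0,\dots,k\}$. For binary decisions, $1$ means approval.

**Assumption 2.1 (Monotone update).** The tier evolves as
$$H_{t+1}=f_t(H_t,D_t,\xi_t),$$
where $f_t$ is measurable and nondecreasing in its first two arguments. The shock $\xi_t$ is independent of $A$, of earlier shocks, and of all tiers and decisions up to time $t$.

Outcomes such as repayment are generated from $(H_t,\xi_t)$ and need not be observed. As in Tang et al. (2023), $A$ may affect the initial tier, the features and the decisions, but it does not enter the update directly.

A set $B\subseteq\mathcal H$ is a *lower set* if it contains every tier below any of its members. We call $\emptyset$ and $\mathcal H$ the *trivial* lower sets. The Kolmogorov distance is $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$, with the supremum over lower sets. Let $\mu_t^a$ be the law of $H_t$ given $A=a$. The *tier gap* and the *decision gap* are
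$$\Delta_t=\max_{a,a'}\|\mu_t^a-\mu_t^{a'}\|,\qquad \Delta_t^D=\max_{a,a',d}\big|\mathbb P(D_t\le d\mid A=a)-\mathbb P(D_t\le d\mid A=a')\big|.$$

Tier Balancing at time $t$ means $\Delta_t=0$, and Demographic Parity means $\Delta^D_t=0$. Our goal is $\Delta_t\to0$. For $\mathcal H\subseteq[0,1]$, the gap $\Delta_t$ also bounds the mean absolute difference between equally ranked members of two groups. This is the imbalance measure of Tang et al. when counterfactuals preserve rank.

### 2.2 The Notion of Rank Parity

A *rank* is a variable $R_t$, uniform on $(0,1)$ and independent of $A$, such that $H_t$ is the $R_t$-quantile of $\mu_t^A$. Ties in tier may be ordered in any way, and we enlarge the probability space as needed.

**Definition 2.2 (Rank Parity).** Let $\eta,\varepsilon\in[0,1]$. The decision $D_t$ satisfies *$(\eta,\varepsilon)$-Rank Parity* if there are a rank $R_t$ and random cutoffs
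$$-\infty=c_t(-1)<c_t(0)\le\dots\le c_t(k-1)<c_t(k)=+\infty,$$
independent of $(A,R_t)$, such that for every $a$,
$$\mathbb P\big(c_t(D_t-1)-\eta\le R_t\le c_t(D_t)\ \big|\ A=a\big)\ge1-\varepsilon. \tag{1}$$
Rank Parity is *exact* if $\eta=\varepsilon=0$.

Thus $\eta$ permits the groups' rank cutoffs to differ, and $\varepsilon$ permits arbitrary treatment of a fraction of each group. By the quantile representation of $D_t$ given $R_t$, exact Rank Parity says that $D_t$ is independent of $A$ given $R_t$ and stochastically nondecreasing in $R_t$.

The principle of comparing people at equal within-group quantiles is due to Roemer (1998). It is also the form Counterfactual Fairness takes, within one round, when counterfactuals preserve quantiles (Plečko & Meinshausen, 2020). It can be implemented without observing the tier in two basic situations.

**Sorted policies.** Call a policy *sorted* if within each group $D_t$ is a nondecreasing function of a rank. An example is thresholding a score $m_{t,A}(H_t)$, where the strictly increasing distortion $m_{t,a}$ is unknown and group-specific. Sorted policies satisfy $(\Delta_t^D,0)$-Rank Parity, with $c_t(d)=\max_a\mathbb P(D_t\le d\mid A=a)$ for $0\le d<k$.

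**Noisy scores of equal validity.** Let the score be $m_{t,A}(s_t(R_t,\zeta_t))$, where the noise $\zeta_t$ is independent of $(A,R_t)$ and $s_t$ is nondecreasing in the rank. Approving the same top fraction of each group by score, with random tie-breaking, gives exact Rank Parity. The noise may be arbitrarily large. A common Gaussian copula between tier and score, with nonnegative correlation, is one example.

## 3 Characterizing the Evolution of the Tier Gap

Section 3.1 introduces the only parameter of the dynamics that enters our bounds. Section 3.2 analyzes a single step.

### 3.1 The Forgetting Time

Fix a starting time $s$ and a deterministic sequence $w$ of decisions. Let $\Phi_{s,w}:\mathcal H\to\mathcal H$ be the random map obtained by composing the corresponding updates, and set
$$\beta_s(w)=\sup_{h,h'}\big\|\mathrm{Law}(\Phi_{s,w}(h))-\mathrm{Law}(\Phi_{s,w}(h'))\big\|.$$

**Definition 3.1 (Forgetting time).** $L$ is the least positive integer such that $\beta_s(w)\le\frac12$ for all $s$ and all $w$ of length $L$. If there is none, $L=\infty$.

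This quantity compares two people who receive *the same decisions*. It places no limit on how strongly decisions act. For example, the dynamics $H_{t+1}=D_t$ have $L=1$.

**Lemma 3.2.** *Under Assumption 2.1,*
$$\beta_s(w)=\sup_B\ \mathbb P\big(\Phi_{s,w}^{-1}(B)\text{ is nontrivial}\big),\qquad \beta_s(ww')\le\beta_s(w)\,\beta_{s+|w|}(w').$$

### 3.2 One-step Analysis via a Max–Min Recursion

For a lower set $B$, put $B_d=\{h:f_t(h,d,\xi_t)\in B\}$. These are random lower sets that shrink as $d$ grows. For a bounded nondecreasing function $P$ on lower sets, define
$$M_t(P;B)=\max_{0\le d\le k}\min\{P(B_d),c_t(d)\},\qquad (T_tP)(B)=\mathbb E\,M_t(P;B), \tag{2}$$
with $\xi_t$ and $c_t$ independent. Every $P$ used below is a continuous function of $\mu(B)$ for some probability measure $\mu$, so the expectation is well defined.

**Lemma 3.3.** *Under Assumption 2.1 and $(\eta,\varepsilon)$-Rank Parity at time $t$, every group satisfies*
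$$T_t(\mu_t^a+\eta)-\eta-\varepsilon\ \le\ \mu_{t+1}^a\ \le\ T_t\mu_t^a+\varepsilon.$$

**Proposition 3.4.** *Under the same conditions, $\Delta_{t+1}\le\max\{\Delta_t,\eta\}+2\varepsilon$.*

Exact Rank Parity therefore never increases the tier gap. The operator $T_t$ is nonlinear and need not be a strict contraction, so convergence requires a further argument.

## 4 Multi-step Analysis Towards Tier Balancing

We first state the convergence theorem and its converse. We then relate the tier gap to observable quantities, and finally show what cannot be improved. Assumption 2.1 is in force unless stated otherwise.

### 4.1 The General Possibility of Long-run Tier Balancing

**Theorem 4.1.** *Suppose $L<\infty$ and $D_0,\dots,D_{K-1}$ satisfy $(\eta,\varepsilon)$-Rank Parity. Then, for all initial distributions,*
$$\Delta_K\ \le\ \eta+3\sqrt{L/K}+7(L\varepsilon)^{1/3}.$$

The constants do not depend on the number of tiers, decisions or groups. The cutoffs may change arbitrarily over time, so the theorem covers an institution that re-optimizes its quota in every round. The mismatch $\eta$ is incurred at every step, yet it does not accumulate and is not multiplied by $L$.

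Let $K^*(\delta)$ be the least $K\ge1$ such that $K$ steps of exact Rank Parity guarantee a tier gap of at most $\delta$, for every such policy, starting time and initial condition.

**Theorem 4.2.**

1. *For $0<\delta\le\frac12$, we have $L\le K^*(\delta)\le\lceil 9L/\delta^2\rceil$.*
2. *Suppose the dynamics are time-homogeneous and $\mathcal H$ has a least and a greatest element. Then exact Rank Parity guarantees $\Delta_t\to0$ if and only if $L<\infty$. If $L=\infty$, some exact Rank Parity policy and initial condition give $\Delta_t=1$ for all $t$.*

In particular, $L\le K^*(1/2)\le36L$. In the worst case, selection by rank reaches a fixed tolerance within a constant factor of the time needed when everyone receives identical decisions.

### 4.2 Possibility of Auditing the Tier from Decisions Alone

**Theorem 4.3.** *Suppose $L<\infty$ and the policy is sorted at every step.*

1. *$\limsup_t\Delta_t\le\limsup_t\Delta^D_t$.*
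2. *If $\Delta_t^D\le\kappa\Delta_t$ for all $t$ and some $\kappa<1$, then $\Delta_t\to0$.*
3. *Suppose decisions are binary, and for some $b>0$ and some nondecreasing $\psi:\mathcal H\to[0,1]$,*
$$\mathbb E\,\psi(f_t(h,1,\xi_t))-\mathbb E\,\psi(f_t(h,0,\xi_t))\ge b\quad\text{for all }t,h.$$
*Then $b\Delta_t^D\le\Delta_t+\Delta_{t+1}$. Hence $\Delta_t\to0$ if and only if $\Delta^D_t\to0$.*
4. *Suppose decisions are binary, and group $a$ is always approved at no less than $\gamma\in(0,1]$ times the rate of group $a'$. Then for every $y$,*
$$\mathbb P(H_K>y\mid A=a)\ge\gamma\,\mathbb P(H_K>y\mid A=a')-3\sqrt{L/K}.$$

Part 1 certifies a latent property without labels and without identifying the latent model. To interpret Part 2, note that a common threshold on the tier has $\Delta_t^D\le\Delta_t$. Removing any fixed fraction of its approval gap in every round is therefore enough. Under the condition of Part 3, a sorted policy can balance the tier only by converging to Demographic Parity. Part 4 turns the four-fifths rule for approvals into a long-run four-fifths rule at every level of the tier.

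The constraint also ceases to bind over time.

**Corollary 4.4.** *Let $L<\infty$, and let approving tier $h$ yield expected profit $\pi(h)\in[-1,1]$, with $\pi$ nondecreasing. Suppose a lender always uses the sorted Demographic Parity policy with the highest current expected profit.*

1. *Its profit at time $t\ge1$ is within $3\sqrt{L/t}$ of what an unconstrained lender who observes $H_t$ could earn from the same population.*
2. *If it switches at time $K$ to common thresholds on the tier, then $\Delta_t\le3\sqrt{L/K}$ for all $t\ge K$.*

### 4.3 The Impossibility of Stronger Guarantees

Take $\mathcal H=\{0,1\}$, label $Y_t=H_t$, and $H_{t+1}=D_t$, so that $L=1$. The perfect predictor $D_t=Y_t$ is sorted and gives $\Delta_t=\Delta_t^D=\Delta_0$ forever. Hence the coefficient of $\eta$ in Theorem 4.1 is optimal, and Theorem 4.3(2) fails at $\kappa=1$. The example also shows that no criterion that always admits the perfect predictor, such as Equalized Odds, can guarantee Tier Balancing.

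The rate is optimal as well.

**Theorem 4.5.** *There are monotone dynamics with binary decisions, sorted policies with exact Demographic Parity, and horizons $K$ with $K/L$ arbitrarily large, such that*
$$\Delta_K\ge\tfrac1{14}\sqrt{L/K}.$$
*In these examples the total variation distance between the groups at time $K$ is at least $\frac12$.*

So the Kolmogorov distance in Theorem 4.1 cannot be replaced by total variation. Two of its hypotheses are also essential.

**Proposition 4.6.**

1. *If $f_t$ is nondecreasing in the tier but not in the decision, exact Rank Parity can keep $\Delta_t=\frac12$ forever, although $L\le2$.*
2. *Rank Parity cannot be weakened to Demographic Parity. There are monotone dynamics with $L<\infty$, a coarse score shared by both groups, and $\delta_0>0$ with the following property. When the top half of each group by score is approved, arbitrarily small initial gaps grow to at least $\delta_0$ at arbitrarily late times.*

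## 5 Examples

We apply the results to the credit model of Tang et al. and to an autoregressive model.

### 5.1 Decisions under the Multiplicative Credit Model

In the model of Tang et al. (2023), $\mathcal H=(0,1]$, $Y_t\sim\mathrm{Bernoulli}(H_t)$, and
$$H_{t+1}=\min\{1,H_t\,g(D_t,Y_t)\},\qquad g(d,y)=1+\alpha_D(2d-1)+\alpha_Y(2y-1),$$
with $\alpha_D,\alpha_Y\in[0,\frac12)$. Writing $Y_t=\mathbf 1\{\xi_t\le H_t\}$ with $\xi_t$ uniform verifies Assumption 2.1. Exact Rank Parity thus never increases the tier gap, for any parameters and initial distributions. Their one-step possibility result, stated for a different measure of imbalance, requires $\alpha_Y=0$ and piecewise constant densities.

Tiers arbitrarily close to zero make $L$ infinite in this model, so a uniform rate needs a floor.

**Proposition 5.1.** *Truncate the update below at any $h_{\min}\in(0,1)$, so that $\mathcal H=[h_{\min},1]$. If $0<\alpha_Y\ne\alpha_D$, then $L<\infty$.*

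Every exact Rank Parity policy then has $\Delta_K=O(K^{-1/2})$. In contrast, when $\alpha_D>\alpha_Y$, a common threshold in $(h_{\min},1)$ keeps groups that start at $h_{\min}$ and at $1$ there forever.

### 5.2 Decisions under an Autoregressive Model

Let $H_{t+1}$ be $(H_t+D_t)/2+\sigma\xi_t$ clipped to $[0,1]$, with binary decisions, standard normal shocks and $0<\sigma\le\frac12$. Under common decisions and shocks, distances shrink by a factor of at least two per step. Conditioning on all shocks but the last gives $\beta_s(w)\le2^{-|w|}/(\sigma\sqrt{2\pi})$. Hence $L\le\lceil\log_2(1/\sigma)\rceil$.

Under the common threshold $\frac12$, an individual crosses the threshold with probability at most $e^{-1/(32\sigma^2)}$ per step. Groups starting on opposite sides therefore have $\Delta_K\ge1-2Ke^{-1/(32\sigma^2)}$. Halving the gap takes $\exp(\Omega(\sigma^{-2}))$ steps under this threshold and $O(\log(1/\sigma))$ steps under exact Rank Parity.

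## 6 Conclusion and Future Work

In monotone dynamics, equal treatment of equal ranks balances the latent tier whenever identical treatment of everyone does so uniformly, and the optimal worst-case rate is of order $\sqrt{L/K}$. For sorted policies, sustained parity of approval rates is an observable certificate of fairness over the latent factor. Multidimensional tiers, peer effects within groups, and the optimal dependence on $\varepsilon$ remain open.

## A Detailed Discussions on Related Works

### A.1 Long-term Effects of Fairness Constraints

The idea that Demographic Parity can equalize qualifications appears in Mouzannar et al. (2019), Williams & Kolter (2019) and Zhang et al. (2020). In those models a group's state is a single number, either a qualification rate or the mean of a Beta distribution. Here the state is an arbitrary distribution.

The closest model is that of Montaseri & Gohari (2024), who consider a shared transition kernel on $n$ qualification levels. They prove convergence under a parity penalty when every transition probability exceeds $1/(2n)$. They also give a counterexample in which selection harms some individuals. Our theorem requires monotonicity but no lower bound on transition probabilities.

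Rateike et al. (2023) compute policies with fair stationary distributions from a model of the dynamics. Jabbari & Wang (2026) control the gap between group means through investment policies in a lending model. Valdrighi et al. (2026) study long-term fairness under selective labels. To our knowledge, no earlier result bounds the distance between entire tier distributions by the approval gap for general monotone dynamics, or determines the optimal rate.

### A.2 Monotone and Nonlinear Markov Chains

Definition 3.1 is a controlled version of the mixing conditions for monotone chains studied by Dubins & Freedman (1966), Hopenhayn & Prescott (1992) and Kamihigashi & Stachurski (2024). Following preimages of lower sets backwards in time is the duality of Siegmund (1976). These works concern kernels that do not depend on the current distribution.

Under Rank Parity the kernel does depend on the distribution. For such nonlinear chains, mixing alone does not imply convergence, and standard criteria require the nonlinearity to be small relative to the mixing (Butkovsky, 2014). Jourdain & Reygner (2013) prove Wasserstein contraction for diffusions whose coefficients depend only on rank. Our updates depend on both tier and rank, with no smallness condition. The new step is Lemma C.1, which combines the dual process of a fixed rank with a strictly convex barrier.

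## B Limitations

The guarantees are approximate at finite times and concern population distributions. They assert equality between groups and do not say that the common distribution is a good one.

The tier is one-dimensional. Assumption 2.1 excludes decisions that can harm their recipients, as in Liu et al. (2018). It also excludes updates that depend on the state or treatment of one's own group, as in Coate & Loury (1993) and Raab & Liu (2021).

Noisy scores give exact Rank Parity when their relation to rank is the same in all groups. Other noise, including a common additive error applied to differently shaped tier distributions, must be accounted for through $\eta$ and $\varepsilon$.

## C Proof of Results

### C.1 Proof for Lemma 3.2

Write $\Phi=\Phi_{s,w}$. It is nondecreasing, so $\Phi^{-1}(B)$ is a lower set. For $h\le h'$,
$$\mathbb P(\Phi(h)\in B)-\mathbb P(\Phi(h')\in B)=\mathbb P\big(h\in\Phi^{-1}(B),\ h'\notin\Phi^{-1}(B)\big).$$
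As the intervals $[h,h']$ increase to cover $\mathcal H$, the event on the right increases to the event that $\Phi^{-1}(B)$ is nontrivial. Taking suprema gives the identity.

For a concatenation $ww'$, the preimage is nontrivial only if the preimage under the later block $w'$ is nontrivial. Conditioning on the shocks of that block and applying the identity to $w$ gives the inequality. ∎

### C.2 Proof for Lemma 3.3 and Proposition 3.4

Fix a group with current law $\mu$, and drop the time index. The next law depends only on the joint law of $(H,D)$ in this group, so we may take $\xi$ independent of $(R,c,D)$. For any lower set $C$, the event $H\in C$ implies $R\le\mu(C)$, and $R<\mu(C)$ implies $H\in C$. The next tier lies in $B$ exactly when $H\in B_D$.

Work on the event in (1).

- If $H\in B_D$, then $R\le\min\{\mu(B_D),c(D)\}\le M(\mu;B)$.
- If $R<M(\mu+\eta;B)-\eta$, then some $d$ has $R<\mu(B_d)$ and $R<c(d)-\eta$. The second inequality forces $D\le d$, so $H\in B_d\subseteq B_D$.

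Both bounds on $R$ lie in $[0,1]$, because $c(k)=+\infty$, and both are independent of the uniform variable $R$. The event in (1) fails with probability at most $\varepsilon$. This proves Lemma 3.3.

By (2), $T$ preserves order, and
$$T(P+x)\le TP+x\quad\text{for all constants }x\ge0. \tag{3}$$
Let $\mu_t,\nu_t$ be the laws of two groups and put $x=\max\{\Delta_t,\eta\}$. Since $\mu_t\le(\nu_t+\eta)+(x-\eta)$,
$$\mu_{t+1}\le T\mu_t+\varepsilon\le T(\nu_t+\eta)+x-\eta+\varepsilon\le\nu_{t+1}+x+2\varepsilon.$$
Exchanging the groups proves Proposition 3.4. ∎

### C.3 Proof for Theorem 4.1

*Proof (sketch).* Plot one group's distribution function against the other's, and bound the resulting curve from below by a parabola. The recursion (2) preserves this bound. To improve it, fix a rank $u$ inside the gap and unroll the recursion backwards for $L$ steps. While the gap contains $u$, we can follow the decisions that rank $u$ would receive. Those decisions do not depend on the shocks, so with probability at least $\frac12$ the gap stops containing $u$. It has then either shrunk or moved. Shrinking improves the bound directly, and moving improves it through strict convexity.

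The full proof rests on a comparison lemma.

**Lemma C.1.** *For $0\le t\le K$, let $P_t,Q_t$ be bounded nondecreasing functions on lower sets, with $0\le P_t\le1$ and $Q_t\ge0$. Suppose that $P_t\le Q_t$ on the trivial sets, and that for $t<K$,*
$$P_{t+1}\le T_tP_t,\qquad Q_{t+1}\ge T_tQ_t.$$
*Then $P_K-Q_K\le3\sqrt{L/K}$.*

*Proof.* For $\delta\in(0,1]$ and $x\in[0,1]$, put
$$\Gamma_\delta(x)=x-\delta\big(1+x(1-x)\big).$$
This function is nondecreasing and satisfies $\Gamma_\delta(x)\le x-\delta$. Moreover,
$$\Gamma_\delta(v)=\Gamma_\delta(p)+\Gamma_\delta'(p)(v-p)+\delta(v-p)^2. \tag{4}$$
Say that $\delta$ is *valid at time $t$* if $Q_t(B)\ge\Gamma_\delta(P_t(B))$ for every lower set $B$. Since $\Gamma_1(x)=x^2-1\le0$, the value $1$ is valid at time $0$.

**Step 1: validity persists.** Let $\delta$ be valid at time $t$. Fix $B$ and a realization of $(\xi_t,c_t)$, and let $d$ attain the maximum in $v=M_t(P_t;B)\in[0,1]$. Then
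$$Q_t(B_d)\ge\Gamma_\delta(P_t(B_d))\ge\Gamma_\delta(v),\qquad c_t(d)\ge v\ge\Gamma_\delta(v).$$
Hence
$$M_t(Q_t;B)\ge\Gamma_\delta\big(M_t(P_t;B)\big). \tag{5}$$
Jensen's inequality and monotonicity give $Q_{t+1}\ge\Gamma_\delta(T_tP_t)\ge\Gamma_\delta(P_{t+1})$.

**Step 2: unrolling along a fixed rank.** Let $\delta$ be valid at time $s$, and let $t=s+L\le K$. Fix a lower set $B$, and put
$$p=P_t(B),\qquad q=Q_t(B),\qquad u=p-\delta/2.$$
Say that a pair $(v,w)$ *straddles* if $w<u<v$. We construct random variables $V\in[0,1]$ and $W$ such that
$$\mathbb EV\ge p,\qquad \mathbb EW\le q,\qquad W\ge\Gamma_\delta(V),\qquad \mathbb P\big((V,W)\text{ straddles}\big)\le\tfrac12. \tag{6}$$

Draw the shocks $\xi_r$ and cutoff vectors $c_r$, for $s\le r<t$, all independently. This is an auxiliary construction, and each $T_r$ depends only on the laws of $\xi_r$ and $c_r$. Let $d_r$ be the unique decision with $c_r(d_r-1)<u\le c_r(d_r)$. Define lower sets backwards by
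$$B^t=B,\qquad B^r=\{h:f_r(h,d_r,\xi_r)\in B^{r+1}\}.$$
Write
$$(p_r,q_r)=\big(P_r(B^r),\,Q_r(B^r)\big),\qquad(\hat p_r,\hat q_r)=\big(M_r(P_r;B^{r+1}),\,M_r(Q_r;B^{r+1})\big).$$

In the maximum defining $\hat p_r$, terms with $d<d_r$ are at most $c_r(d_r-1)<u$, and terms with $d\ge d_r$ are at most $p_r$. In the maximum defining $\hat q_r$, keep only the term $d=d_r$. This gives
$$\hat p_r\le\max\{p_r,u\},\qquad\hat q_r\ge\min\{q_r,u\}. \tag{7}$$

Start from $(V_t,W_t)=(p,q)$. For $r=t-1,\dots,s$, define $(V_r,W_r)$ as follows.

- (a) If $(V_{r+1},W_{r+1})$ does not straddle, leave the pair unchanged.
- (b) If it straddles and $(p_r,q_r)$ also straddles, set $(V_r,W_r)=(p_r,q_r)$.
- (c) If it straddles and $(p_r,q_r)$ does not, set $(V_r,W_r)=(\hat p_r,\hat q_r)$.

In case (c), either $p_r\le u$ or $q_r\ge u$, so by (7) the new pair does not straddle. Therefore, whenever $(V_r,W_r)$ straddles, it equals $(p_r,q_r)$.

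In cases (b) and (c) we have $V_r\ge\hat p_r$ and $W_r\le\hat q_r$, using (7) in case (b). Let $\mathcal F_{r+1}$ be generated by the draws with indices above $r$. On the event that $(V_{r+1},W_{r+1})$ straddles,
$$\mathbb E[V_r\mid\mathcal F_{r+1}]\ge(T_rP_r)(B^{r+1})\ge P_{r+1}(B^{r+1})=V_{r+1},$$
$$\mathbb E[W_r\mid\mathcal F_{r+1}]\le(T_rQ_r)(B^{r+1})\le Q_{r+1}(B^{r+1})=W_{r+1}.$$
Off that event the pair is unchanged. So $(V,W)=(V_s,W_s)$ has the first two properties in (6). The third holds by Step 1 and (5).

Finally, if $(V,W)$ straddles, then $Q_s(B^s)<P_s(B^s)$, so $B^s$ is nontrivial. Given the cutoffs, the decisions $d_s,\dots,d_{t-1}$ are deterministic and the shocks keep their law. By Lemma 3.2 and Definition 3.1, $B^s$ is nontrivial with probability at most $\frac12$. This proves (6).

**Step 3: improving the barrier.** Put
$$Z=W-\Gamma_\delta(V)+\delta(V-p)^2\ge0.$$
By (4), (6) and $\Gamma_\delta'(p)\ge0$,
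$$\mathbb EZ=\mathbb EW-\Gamma_\delta(p)-\Gamma_\delta'(p)(\mathbb EV-p)\le q-\Gamma_\delta(p).$$

We claim that $Z\ge\delta^3/4$ whenever $(V,W)$ does not straddle. Let $z=V-p$. The claim is immediate if $|z|\ge\delta/2$. Otherwise $V>u$, so $W\ge u$, and
$$W-\Gamma_\delta(V)\ \ge\ u-V+\delta\ =\ \tfrac\delta2-z\ \ge\ \delta\big(\tfrac\delta2+z\big)\big(\tfrac\delta2-z\big)\ =\ \tfrac{\delta^3}4-\delta z^2.$$
The second inequality uses $0<\delta(\delta/2+z)\le1$. This proves the claim.

It follows that $q\ge\Gamma_\delta(p)+\delta^3/8$. Since $1+p(1-p)\le\frac54$, we obtain $q\ge\Gamma_{\delta-\delta^3/10}(p)$. The set $B$ was arbitrary, so $\delta-\delta^3/10$ is valid at time $s+L$.

**Step 4: iteration.** Let $\delta_0=1$ and $\delta_{n+1}=\delta_n(1-\delta_n^2/10)$. Then $\delta_{n+1}^{-2}\ge\delta_n^{-2}+\frac15$, so $\delta_n^2\le5/(n+5)$. For $n=\lfloor K/L\rfloor$, Steps 1 and 3 show that $\delta_n$ is valid at time $K$. Hence
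$$P_K-Q_K\le\tfrac54\delta_n\le\tfrac54\sqrt{5L/K}\le3\sqrt{L/K}.\qquad∎$$

*Proof (full) of Theorem 4.1.* Let $\mu_t,\nu_t$ be the laws of any two groups, and set
$$P_t=\max\{\mu_t-\varepsilon t,\,0\},\qquad Q_t=\nu_t+\eta+\varepsilon t.$$
Then $P_t\le Q_t$ on the trivial sets. By Lemma 3.3 and (3),
$$\mu_{t+1}-\varepsilon(t+1)\le T_t(P_t+\varepsilon t)-\varepsilon t\le T_tP_t.$$
Since $T_tP_t\ge0$, this gives $P_{t+1}\le T_tP_t$. Similarly,
$$Q_{t+1}\ge T_t(\nu_t+\eta)+\varepsilon t\ge T_tQ_t.$$
Lemma C.1, applied to each ordered pair of groups, yields
$$\Delta_K\le\eta+2\varepsilon K+3\sqrt{L/K}. \tag{8}$$

This settles the case $\varepsilon=0$. Otherwise let $m=\lceil L^{1/3}\varepsilon^{-2/3}\rceil\le2L^{1/3}\varepsilon^{-2/3}$. The proof of (8) works from any starting time, so we apply it to the last $K'=\min\{K,m\}$ steps. The theorem follows from
$$2\varepsilon K'\le4(L\varepsilon)^{1/3},\qquad\sqrt{L/K'}\le\sqrt{L/K}+(L\varepsilon)^{1/3}.\qquad∎$$

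*Remark.* Step 2 uses forgetting only for the decision sequences received by a fixed rank. If the cutoffs are deterministic and constant in time, it suffices to check Definition 3.1 on constant sequences.

### C.4 Proof for Theorem 4.2

Giving everyone the same predetermined decision satisfies exact Rank Parity. Starting two groups at point masses therefore shows that $K^*(\delta)\ge L$ for $\delta\le\frac12$. The upper bound is Theorem 4.1.

In Part 2, sufficiency is again Theorem 4.1. Suppose $L=\infty$. If all words $w$ of some length had $\beta(w)<1$, then Lemma 3.2 would give $L<\infty$, because there are finitely many words of each length. So there are words of every length with $\beta(w)=1$, and by Lemma 3.2 their prefixes have the same property. König's lemma gives an infinite decision sequence all of whose prefixes have $\beta=1$. By monotonicity, the supremum over $h,h'$ in $\beta$ is attained at the two extreme tiers. Groups starting there have $\Delta_t=1$ for all $t$. ∎

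### C.5 Proof for Theorem 4.3 and Corollary 4.4

*Part 1.* Apply Theorem 4.1 from time $s$, with $\varepsilon=0$ and $\eta=\sup_{t\ge s}\Delta^D_t$. Let the horizon tend to infinity, and then let $s$ do so.

*Part 2.* Part 1 gives $\limsup\Delta_t\le\kappa\limsup\Delta_t$.

*Part 3.* Take two groups with laws $\mu_t,\nu_t$ and approval rates $q\ge q'$. Let $\hat\nu$ be the next law of the second group if its top fraction $q$ were approved instead. Proposition 3.4 gives $\|\hat\nu-\mu_{t+1}\|\le\Delta_t$. The sublevel sets of $\psi$ are lower sets, so
$$b(q-q')\le\int\psi\,d\hat\nu-\int\psi\,d\nu_{t+1}\le\|\hat\nu-\nu_{t+1}\|\le\Delta_t+\Delta_{t+1}.$$
Together with Part 1, this gives the equivalence.

*Part 4.* Let groups $a,a'$ have laws $\mu_t,\nu_t$ and approval rates $q_t\ge\gamma q_t'$. By Lemma 3.3, each law follows the recursion (2) exactly, with cutoffs $1-q_t$ and $1-q'_t$ respectively. Put $P_t=\mu_t$ and $Q_t=1-\gamma+\gamma\nu_t$. Increasing affine maps commute with maxima, minima and expectations. So $Q_t$ follows (2) with cutoff $1-\gamma q_t'\ge1-q_t$. Hence $Q_{t+1}\ge T_tQ_t$ for the operator $T_t$ of group $a$. Also $P_t\le Q_t$ on the trivial sets. Lemma C.1 gives
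$$1-\mu_K(B)\ge\gamma\big(1-\nu_K(B)\big)-3\sqrt{L/K}.$$

*Corollary 4.4.* The unconstrained lender approves the upper set $\{\pi>0\}$, so its approval rates differ across groups by at most $\Delta_t$. Imposing one of these rates on all groups changes the decision for at most a fraction $\Delta_t$ of each group. This costs at most $\Delta_t\le3\sqrt{L/t}$.

After the switch, the policy is sorted with $\Delta_t^D\le\Delta_t$. Proposition 3.4 shows that $\Delta_t$ cannot increase. ∎

### C.6 Proof for Theorem 4.5

**Dynamics.** Fix an integer $\ell\ge1$, and put $n=4\ell$ and $\mathcal H=\{0,\dots,2n-1\}$. Write $h=2j+b$, with *level* $j\in\{0,\dots,n-1\}$ and *bit* $b\in\{0,1\}$. The dynamics have period $n$. Steps $i=1,\dots,n-1$ of a period form a *sweep*, in which
$$f(h,1)=\max\{h,2i\},\qquad f(h,0)=\min\{h,2i-1\}.$$
Step $n$ is a *shift*. It ignores the decision, adds $\pm2$ with equal probabilities, and clips to $\mathcal H$. Assumption 2.1 holds.

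**Forgetting time.** Fix the decisions and follow the image of an integer interval through a sweep. Each step either intersects it with a half-line or collapses it to a point. The intersection of all $n-1$ half-lines lies within a single level, which is determined by the decisions.

So after one sweep, the image of $\mathcal H$ is a point or a fixed level $j$. In the latter case the shift sends it to level $j-1$ or $j+1$ with equal probabilities, or to a point if clipping occurs. The next sweep collapses all levels except at most one. Hence the composed map is constant with probability at least $\frac12$. Any $3n$ consecutive steps contain a sweep, a shift and another sweep in succession, so $L\le3n$.

**Policy.** Group $a\in\{0,1\}$ starts with a uniform level and bit $a$. At step $i$ of a sweep, approve the top fraction $1-i/n$ of each group. At a shift, approve no one.

While levels are uniform, step $i$ approves exactly those at level $i$ or above, so it changes no tier. Shifts preserve the uniform law of the level. Thus levels remain uniform, and a bit can change only when a shift is clipped.

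**The gap.** Let $K=n\ell^2$, so that $\ell^2$ shifts occur. Couple the two groups with the same initial level and the same shifts. Their bits differ until the first clipping and agree afterwards.

Let $S$ be the simple random walk formed by the signs of the shifts, and let $\rho=\max_{0\le i\le\ell^2}S_i-\min_{0\le i\le\ell^2}S_i$. The reflection principle gives $\mathbb E\rho\le2\,\mathbb E|S_{\ell^2}|\le2\ell$. At least $n-\rho$ initial levels avoid clipping, so no clipping occurs with probability at least $1-2\ell/n=\frac12$. Since the groups have the same level distribution,
$$\sum_{j=0}^{n-1}\big(\mu_K^0-\mu_K^1\big)(\{h\le2j\})=\mu_K^0(b=0)-\mu_K^1(b=0)\ge\tfrac12.$$
This proves the total variation claim and gives $\Delta_K\ge1/(2n)=1/(8\ell)$. Finally, $L/K\le3/\ell^2$ and $8\sqrt3<14$. ∎

*Remark.* If $n$ decision values are allowed, the sweep and the shift merge into one step: clip $h$ to $\{2d,2d+1\}$ and then shift. This gives a time-homogeneous example with constant quotas, $L\le2$, and $\Delta_K\ge1/(8\sqrt K)$ at $K=\ell^2$.

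### C.7 Proof for Proposition 4.6

Both examples use $\mathcal H=\{0,1,2,3\}$ and binary decisions.

*Part 1.* Let $f(h,d,\xi)=2\xi+\min\{1,\max\{0,h-2d\}\}$, where $\xi$ is a fair bit. Under two fixed decisions, the composed map is constant whenever the second decision differs from the first shock. Hence $L\le2$. If the top half of each group is approved, the uniform laws on $\{0,2\}$ and on $\{1,3\}$ are both stationary. Their distance is $\frac12$.

*Part 2.* With probability $\lambda>0$ the tier is reset to $0$. Otherwise tier $0$ moves to $D_t$, and a tier $h\ge1$ moves to $\min\{h+1,3\}$. These dynamics are monotone, and $L\le\lceil1/\lambda\rceil$. The score is $\mathbf 1\{H_t=3\}$. The top half of each group by score is approved, with random tie-breaking.

Let $x_i$ be a group's mass at tier $i$. While $x_3<\frac12$, the vector $x=(x_1,x_2,x_3)$ evolves by
$$G_\lambda(x)=(1-\lambda)\Big((1-x_1-x_2-x_3)\frac{1/2-x_3}{1-x_3},\ \ x_1,\ \ x_2+x_3\Big).$$
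This formula is smooth near $\lambda=0$ and $x=(0,0,\frac12)$, which is a fixed point of $G_0$. The Jacobian there has characteristic polynomial $z^3-z^2+1$. One root lies in $(-1,0)$ and the product of the roots is $-1$, so some root has modulus greater than $1$.

Since $1$ is not a root, the implicit function theorem gives a nearby fixed point $x^*$ of $G_\lambda$ for small $\lambda>0$. Its Jacobian still has an eigenvalue outside the unit circle. The fixed-point equations give
$$x_2^*=\frac{\lambda x_3^*}{1-\lambda}>0,\qquad x_1^*=\frac{x_2^*}{1-\lambda}>0,$$
and then $x_3^*<\frac12$. So $x^*$ describes a distribution in the interior of the region where the formula applies, and it is unstable by the principle of linearized instability.

Start one group at $x^*$. For some $\delta_0>0$, there are initial laws for the other group, arbitrarily close to $x^*$, from which the gap reaches $\delta_0$. By continuity, the time this takes tends to infinity as the initial gap tends to zero. ∎

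### C.8 Proof for Proposition 5.1

Fix the decisions, and run independent copies $h_t,h_t'$ from tiers $h_0<h_0'$. Say that they *cross* when $h_t\ge h_t'$. After crossing, give them common shocks, which preserves this order. By monotonicity and this coupling, for every lower set $B$,
$$0\le\mathbb P(h_t\in B)-\mathbb P(h_t'\in B)\le\mathbb P(\text{no crossing by time }t).$$
It suffices to find $\ell$ and $p>0$ such that crossing occurs within $\ell$ steps with probability at least $p$, for all starting tiers and decisions. Then $L\le\ell\lceil1/p\rceil$.

Require the lower copy to have $Y=1$ in all $\ell$ steps, which has probability at least $h_{\min}^\ell$. If $\alpha_Y>\alpha_D$, then $g(d,1)>1$ for both decisions. The lower copy then reaches $1$ for a large enough fixed $\ell$, and crossing occurs.

Now let $\alpha_D>\alpha_Y>0$, and put $\theta=\max_d g(d,0)/g(d,1)<1$. Choose $n$ and $N$ with $h_{\min}\,g(1,1)^n\ge1$ and $\theta^N<h_{\min}$, and set $\ell=nN+1$.

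If there are $n$ consecutive approvals, the lower copy again reaches $1$. Otherwise the first $nN$ steps contain at least $N$ denials. After a denial, the upper copy is at most $\bar h=\max\{h_{\min},g(0,1)\}<1$. Require it to have $Y=0$ in the step following each of the first $N$ denials. This has probability at least $(1-\bar h)^N$, independently of the lower copy.

Suppose that no crossing occurs on these events. Then the floor never raises the upper copy and the cap never lowers the lower copy, since either would cause a crossing. So the ratio $h_t'/h_t$ never increases, and in $N$ steps it is multiplied by at most $\theta$. Its final value is at most $\theta^N/h_{\min}<1$, a contradiction. Thus $p=h_{\min}^\ell(1-\bar h)^N$ suffices. ∎
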